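# The Exact Leakage Exponent of Typical Polar Secrecy Codes for Symmetric Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polar secrecy code assigns each row of Arıkan's matrix to a message bit, a random bit, or a frozen bit. We ask how much is leaked when the rows are assigned blindly and independently. Suppose that Eve has a binary-input memoryless symmetric channel of capacity $C\in(0,1)$, and that a fixed fraction $\rho>C$ of the rows carry random bits. We show that, with high probability at length $n$, a uniform message of fixed positive rate leaks $n^{h(\theta)+o(1)}$ bits. Here $h$ is the binary entropy function and $\theta=C(1-\rho)/\big(C(1-\rho)+\rho(1-C)\big)<1/2$. This holds simultaneously for all such channels of capacity $C$. Freezing the $n^{h(\theta)+o(1)}$ heaviest message rows leaves a strongly secure code. It follows that blind assignment achieves the secrecy capacity of degraded binary-input symmetric wiretap channels, with weak secrecy and vanishing bit error rate under maximum a posteriori (MAP) decoding.

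## I. Introduction

In the model of Wyner [1], Alice sends a $k$-bit message $\mathbf U$ to Bob over a channel $W^*$, and Eve observes the output $\mathbf Z$ of a second channel $W$. Secrecy is measured by the mutual information security (MIS) leakage $I(\mathbf U;\mathbf Z)$. It is called weak if the leakage is $o(k)$ and strong if it is $o(1)$. When both channels are binary-input memoryless symmetric (BMS) and $W$ is degraded with respect to $W^*$, the secrecy capacity is $C_s=C(W^*)-C(W)$.

Mahdavifar and Vardy [3] achieved $C_s$ using Arıkan's transform [2]. Mahdavifar and Abbasi [4] studied the general form of that scheme, in which the $n$ inputs are split arbitrarily into message, random and frozen positions $\mathcal A,\mathcal R,\mathcal B$. In terms of Eve's bit-channel capacities $C_i$, their bounds for a uniform message are
$$\sum_{i\in\mathcal A\cup\mathcal R}C_i-|\mathcal R|\;\le\; I(\mathbf U;\mathbf Z)\;\le\;\sum_{i\notin\mathcal R}C_i .$$
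When $\mathcal R$ consists of Eve's good bit-channels, they deduce that the leakage is $O(n^{1-1/\mu})$, where $\mu$ is an upper bound on the scaling exponent of polar codes.

Luzzi and Bioglio [5] give an analogous upper bound in total variation. The other well-studied choice is to select rows by weight, which gives Reed–Muller codes. Their secrecy is studied in [6], [7], they achieve capacity [8]–[10], and they scale optimally on the erasure channel [11]. These results rely on the reliability order or on affine symmetry, and almost every partition has neither. For a random partition with $|\mathcal R|/n$ above $C(W)$, the lower bound displayed above is vacuous and the upper bound is linear in $n$. We know of no earlier result that decides whether such a code is even weakly secure.

In this paper, we determine the leakage of these codes. If each position carries a random bit with fixed probability $\rho>C=C(W)>0$, then a uniform message of fixed positive rate typically leaks $n^{h(\theta)+o(1)}$ bits, where
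$$\theta=\theta(C,\rho)=\frac{C(1-\rho)}{C(1-\rho)+\rho(1-C)} .\tag{1}$$
For every fixed $\epsilon>0$, the message bits on rows of weight at most $n^{1-\theta-\epsilon}$ are strongly secure. Thus weak secrecy at the optimal rate does not require locating Eve's good bit-channels. Locating them improves the speed of convergence and, on Bob's side, permits efficient block decoding.

The proof groups the rows into layers by weight. Tracking layer entropies through the Plotkin recursion is an idea of Abbe and Ye [12]. Abbe, Sandon, Shashkov and Viazovska [13] combined it with the polynomial Freiman–Ruzsa theorem [14], and then used affine symmetry to constrain the resulting subspace. Here an entropy inequality for nested codes (Lemma 4) replaces the symmetry. We then boost a vanishing bias to a superpolynomially small one. The strategy of boosting comes from [10], although our step (Lemma 7) is different. Differentiating entropy with respect to the probability of revealing a bit is a standard device; see [8], [15].

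Section II collects definitions and tools. Section III proves the bounds, Section IV derives the scaling of typical codes, and Section V evaluates the exponent.

## II. Preliminaries

### A. Notation Convention

Let $n=2^m$ and $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. We identify a row or column index of $G^{\otimes m}$ with the set $S\subseteq[m]$ of zeros in its binary expansion. Then
$$(\mathbf vG^{\otimes m})_S=\sum_{T\subseteq S}v_T ,$$
the matrix is its own inverse, and row $S$ has weight $2^{m-|S|}$. *Layer $j$* consists of the $n_j=\binom mj$ indices with $|S|=j$. Subscripts such as $j$ and $<j$ denote restriction to the corresponding layers. Entropies are in bits, and $p*q=p(1-q)+q(1-p)$. A *random set of density $p$* contains each index independently with probability $p$.

### B. Noises and Their Entropies

A *noise* is a random vector $\mathbf X$ in a finite vector space over $\mathbb F_2$, together with side information. It is *finite* if the side information takes finitely many values. Except in Lemma 4, all entropies and biases are implicitly conditioned on the side information of the noises involved.

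For a binary noise $E$, the side information may be taken to be the conditional probability $\sigma$ that $E=1$. Every BMS channel is equivalent to $x\mapsto(x+E,\sigma)$ for such a noise with $\sigma\le1/2$, and has capacity $1-H(E)$. To *reveal* a bit is to append its value to the side information.

The *deficiency* $D(\mathbf X\mid\cdot)$ is the dimension of the space minus $H(\mathbf X\mid\cdot)$. It is nonnegative, obeys the chain rule, and grows under conditioning. For a subspace $\mathcal V$, let $\boldsymbol\Omega_{\mathcal V}$ be an independent uniform element of $\mathcal V$, and put
$$D_{\mathcal V}(\mathbf X)=H(\mathbf X+\boldsymbol\Omega_{\mathcal V})-H(\mathbf X)=\dim\mathcal V-H(\mathbf X\mid\mathbf X\bmod\mathcal V).$$
Independent noises satisfy the Kaimanovich–Vershik inequality [16]:
$$H(\mathbf X+\mathbf X'+\mathbf X'')-H(\mathbf X+\mathbf X')\le H(\mathbf X+\mathbf X'')-H(\mathbf X).\tag{2}$$
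In particular, $D_{\mathcal V}$ is monotone and subadditive in $\mathcal V$.

A Bernoulli($p$) bit has *squared bias* $b=(1-2p)^2$. We write $\chi(X\mid\cdot)$ for the expected conditional squared bias of a bit $X$. It grows under conditioning and is multiplicative over sums of independent noises. We have $1-h(p)=\sum_{i\ge1}b^i/(2i(2i-1)\ln2)$, where the coefficients sum to one and the first exceeds $1/2$. Hence
$$\tfrac12b\le1-h(p)\le b,\qquad h(p*p')-h(p)\ge\tfrac12\,b\,(1-b').\tag{3}$$

**Lemma 1.** *Let $\mathbf X=\sum_aE_a\mathbf v_a$, with independent binary noises $E_a$ and fixed nonzero vectors $\mathbf v_a$. Reveal each $E_a$ independently with probability $\lambda_a$. Let $\chi_a$ be the expected squared bias of $\mathbf X-E_a\mathbf v_a$ within its two-element coset modulo $\mathbf v_a$. Then*
$$\frac{\partial D(\mathbf X)}{\partial\lambda_a}\ge\tfrac12\big(1-\chi(E_a)\big)\chi_a ,$$
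*where $\chi(E_a)$ refers to the unrevealed noise. Moreover, $D_{\mathcal V}(\mathbf X)\le\sum_{a\in A}\chi_a$ whenever $\mathcal V\subseteq\mathrm{span}\{\mathbf v_a:a\in A\}$.*

*Proof.* The deficiency is affine in $\lambda_a$. Its slope is the entropy gained by adding the unrevealed noise $E_a\mathbf v_a$ to $\mathbf X-E_a\mathbf v_a$. Conditioning on the coset and applying (3) gives the first claim. By (3) we also have $D_{\mathrm{span}(\mathbf v_a)}(\mathbf X)\le\chi_a$, and subadditivity gives the second claim. ∎

### C. Polar Secrecy Codes

The polar secrecy code associated with $(\mathcal A,\mathcal R)$ transmits $\mathbf VG^{\otimes m}$. Here $\mathbf V_{\mathcal A}=\mathbf U$, the vector $\mathbf V_{\mathcal R}$ consists of fresh uniform bits, and $\mathbf V_{\mathcal B}=\mathbf 0$ [4]. The message is uniform throughout.

**Definition 1.** Fix $\rho,R_s>0$ with $\rho+R_s\le1$. The *random polar secrecy code* places each index independently in $\mathcal R$ with probability $\rho$, in $\mathcal A$ with probability $R_s$, and otherwise in $\mathcal B$. The partition is known to all parties.

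Let $\mathbf E$ be the noise vector of $W$ and let $\boldsymbol\xi=\mathbf EG^{\otimes m}$. Eve's observation is equivalent to $\mathbf V+\boldsymbol\xi$ together with the side information. For a set $\mathcal S$ of indices, define
$$L_W(\mathcal S)=D(\boldsymbol\xi_{\mathcal S^c}).$$
If $\mathbf V$ is uniform on $\mathcal S$ and fixed elsewhere, then $H(\mathbf V+\boldsymbol\xi)=n-L_W(\mathcal S)$. Therefore
$$I(\mathbf U;\mathbf Z)=L_W(\mathcal R)-L_W(\mathcal A\cup\mathcal R),\tag{4}$$
whatever the values of the frozen bits.

In particular, $L_W(\mathcal S)$ is the leakage of the code with $\mathcal R=\mathcal S$ and $\mathcal B=\emptyset$. We have $L_W(\emptyset)=nC(W)$, and adding an index to $\mathcal S$ lowers $L_W(\mathcal S)$ by an amount in $[0,1]$.

## III. Bounds on the MIS Leakage of Random Polar Secrecy Codes

### A. The Lower Bound

The coordinates of $\boldsymbol\xi$ in the low layers depend on too few noise bits to be uniform.

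**Proposition 2.** *Let $0<C<\rho<1$ and $0<\theta'<\theta(C,\rho)$, and let $\mathcal R$ be a random set of density $\rho$. With probability tending to one, $L_W(\mathcal R)\ge n^{h(\theta')-o(1)}$ for all BMS channels $W$ of capacity $C$.*

*Proof.* Put $\mathcal Q=\mathcal R^c$ and $j=\lfloor\theta'm\rfloor$. The restriction of $\boldsymbol\xi$ to $\mathcal Q_{\le j}$ depends only on the $E_T$ with $|T|<j$ or $T\in\mathcal Q_j$. Thus
$$L_W(\mathcal R)\ge|\mathcal Q_{\le j}|-(1-C)\big(n_{<j}+|\mathcal Q_j|\big).$$
Since $\theta'<1/2$, a geometric series gives $n_{<j}\le n_j\theta'/(1-2\theta')$. By the law of large numbers, with probability tending to one the right side is at least
$$n_j\Big(C(1-\rho)-(\rho-C)\frac{\theta'}{1-2\theta'}-o(1)\Big).$$
The constant in parentheses is positive exactly when $\theta'<\theta(C,\rho)$. Finally, $n_j=n^{h(\theta')-o(1)}$. ∎

### B. The Threshold Layer

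In the rest of Section III, $E$ and $F$ are independent finite binary noises with
$$H(E)<1,\qquad H(F)<1,\qquad H(E)+H(F)>1.\tag{5}$$
Take independent copies $E_S,F_S$ for all $S\subseteq[m]$, and let
$$N_S=F_S+\sum_{T\subseteq S}E_T .$$
In the application, $F_S$ will be uniform for $S\in\mathcal R$ and zero otherwise. Define
$$\alpha=1-H(E+F),\qquad\beta=H(E\mid E+F),\qquad\vartheta=\frac{\alpha}{\alpha+\beta}.\tag{6}$$
We have $\alpha>0$ by (3), and $\beta-\alpha=H(E)+H(F)-1>0$. Hence $0<\vartheta<1/2$. Also $\beta\le H(E)\le1-\alpha$.

The noise of layer $j$ falls $\alpha n_j$ bits short of uniform, while layer $j-1$ has $\beta n_{j-1}$ bits to spare. These amounts balance at $j\approx\vartheta m$. We show that there almost all of the spare entropy is transferred. Two lemmas are needed. The first replaces a noise by a deterministic subspace.

**Lemma 3.** *Let $\boldsymbol\Delta$ be a finite noise in dimension $\ell$, and let $s\ge1$ be an integer. There is a subspace $\mathcal U$ such that $H(\boldsymbol\Delta\bmod\mathcal U)\le24\ell/s$ and, for every independent noise $\mathbf Y$,*
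$$D_{\mathcal U}(\mathbf Y)\le2^s\big(H(\mathbf Y+\boldsymbol\Delta)-H(\mathbf Y)\big)+24\ell/s .$$

*Proof.* The Ruzsa distance is $\mathrm{dist}(X,X')=H(X+X')-\frac12H(X)-\frac12H(X')$, computed with independent copies. It satisfies the triangle inequality. By [14, Theorem 1.8], for any $\mathbb F_2^\ell$-valued $X,X'$ there is a subspace $\mathcal U$ with
$$\mathrm{dist}(X,\boldsymbol\Omega_{\mathcal U})+\mathrm{dist}(X',\boldsymbol\Omega_{\mathcal U})\le11\,\mathrm{dist}(X,X').$$

Let $\mathbf X_i$ be the sum of $2^i$ independent copies of $\boldsymbol\Delta$. Some $0\le i<s$ satisfies $H(\mathbf X_{i+1})-H(\mathbf X_i)\le\ell/s$. Put $\mathbf X=\mathbf X_i$, and let $X^\tau$ be $\mathbf X$ conditioned on the value $\tau$ of its side information. Then $\mathbb E\,\mathrm{dist}(X^\tau,X^{\tau'})\le\ell/s$ for independent $\tau,\tau'$.

Fix a value $\tau'$ for which the average over $\tau$ is at most $\ell/s$. Then $\mathrm{dist}(X^{\tau'},X^{\tau'})\le2\ell/s$, so some $\mathcal U$ has $\mathrm{dist}(X^{\tau'},\boldsymbol\Omega_{\mathcal U})\le11\ell/s$. Consequently $\mathbb E\,\mathrm{dist}(X^\tau,\boldsymbol\Omega_{\mathcal U})\le12\ell/s$, which says that
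$$H(\mathbf X\bmod\mathcal U)+D_{\mathcal U}(\mathbf X)\le24\ell/s .$$
The first claim follows because $H(\boldsymbol\Delta\bmod\mathcal U)\le H(\mathbf X\bmod\mathcal U)$. For the second, (2) gives
$$H(\mathbf Y+\boldsymbol\Omega_{\mathcal U})\le H(\mathbf Y+\mathbf X+\boldsymbol\Omega_{\mathcal U})\le H(\mathbf Y+\mathbf X)+D_{\mathcal U}(\mathbf X),$$
and also $H(\mathbf Y+\mathbf X)-H(\mathbf Y)\le2^s\big(H(\mathbf Y+\boldsymbol\Delta)-H(\mathbf Y)\big)$. ∎

The second lemma concerns nested linear codes $\mathcal K^-\subseteq\mathcal K\subseteq\mathcal K^+$. Suppose that $\mathcal K/\mathcal K^-$ is almost decodable, and that $\mathcal K^+/\mathcal K$ is almost secret even over a slightly better channel. Then the size of the secret is limited by the dimension of the smallest code.

**Lemma 4.** *Fix $\gamma,\eta\in(0,1)$ and two finite binary noises of entropy at most $1-\alpha$. There is a constant $M$ for which the following holds for all $\ell$.*

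*Let $\omega_i=(e_i,\sigma_i)$, $i\in[\ell]$, be independent, each a copy of one of the two noises, and put $h_i=H(e_i\mid\sigma_i)$. Let $\Lambda\subseteq[\ell]$ be an independent random set of density $\gamma$. Let $\mathcal K^-\subseteq\mathcal K\subseteq\mathcal K^+$ be subspaces of $\mathbb F_2^\ell$, let $u=\dim(\mathcal K^+/\mathcal K)$, and let $\mathcal I$ be an information set of $\mathcal K^-$. Define*
$$\varepsilon_1=H(\mathbf e\bmod\mathcal K^-\mid\mathbf e\bmod\mathcal K,\boldsymbol\sigma),\qquad
\varepsilon_2=u-H(\mathbf e\bmod\mathcal K\mid\mathbf e\bmod\mathcal K^+,\boldsymbol\sigma,\Lambda,\mathbf e_\Lambda).$$
*Then*
$$H(\mathbf e\mid\mathbf e\bmod\mathcal K,\boldsymbol\sigma)+\alpha u\le\sum_{i\in\mathcal I}h_i+\eta\ell+M(\varepsilon_1+\varepsilon_2).\tag{7}$$

*Proof.* All conditioning in this proof is explicit. Suppose that $\varepsilon_1+\varepsilon_2\le\epsilon\ell$. Write $o(1)$ for quantities that tend to zero with $\epsilon$, at a rate depending only on $\gamma$ and the two noises. We prove (7) with $o(\ell)$ in place of its last two terms. This suffices: the left side is at most $2\ell$, so we can fix a small $\epsilon$ and take $M=2/\epsilon$.

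Put $\mathcal J=[\ell]\setminus\mathcal I$. Let $\pi:\mathbb F_2^\ell\to\mathbb F_2^{\mathcal J}$ be the linear map with kernel $\mathcal K^-$ for which $\pi\mathbf v$ is $\mathbf v_{\mathcal J}$ plus a function of $\mathbf v_{\mathcal I}$. Let $\mathbf e,\mathbf e',\mathbf e''$ be conditionally i.i.d. given $(\mathbf e\bmod\mathcal K^+,\boldsymbol\sigma,\Lambda,\mathbf e_\Lambda)$. Set
$$\mathbf X=\pi(\mathbf e+\mathbf e'),\qquad\mathbf X'=\pi(\mathbf e+\mathbf e'').$$

*Step 1: $\mathbf X$ is almost independent of $\boldsymbol\omega$.* Given $\boldsymbol\omega$, the coset $\mathbf e'\bmod\mathcal K$ takes at most $2^u$ values. Also $(\mathbf e',\boldsymbol\sigma,\Lambda)$ has the law of $(\mathbf e,\boldsymbol\sigma,\Lambda)$. Hence
$$u-\varepsilon_2\le H(\mathbf X\mid\boldsymbol\omega,\Lambda)\le H(\mathbf X\mid\boldsymbol\omega)\le u+\varepsilon_1.\tag{8}$$
The indicators of $\Lambda$ are independent of each other and of $\boldsymbol\omega$, so
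$$\sum_iI(\mathbf 1_{i\in\Lambda};\mathbf X,\boldsymbol\omega)\le I(\Lambda;\mathbf X\mid\boldsymbol\omega)\le\epsilon\ell .$$
By Pinsker's inequality, for all but $o(\ell)$ indices $i$, conditioning on $i\in\Lambda$ changes the law of $(\mathbf X,\boldsymbol\omega)$ by $o(1)$ in total variation.

Given $(\boldsymbol\omega,\Lambda)$, the vector $\mathbf e+\mathbf e'$ is supported on $\{\mathbf z\in\mathcal K^+:\mathbf z_\Lambda=\mathbf 0\}$, with weights proportional to $\prod_{i\notin\Lambda}\Pr(e_i+z_i\mid\sigma_i)$. So, conditionally on $i\in\Lambda$, the variable $\omega_i$ is exactly independent of $(\mathbf X,\boldsymbol\omega_{-i})$, where $-i$ denotes omission of coordinate $i$. For all but $o(\ell)$ indices, the unconditional joint law of $\omega_i$ and $(\mathbf X,\boldsymbol\omega_{-i})$ is therefore within $o(1)$ of the product of its marginals.

The conditional entropy $H(A\mid B)$ is uniformly continuous in total variation, with a modulus depending only on the alphabet size of $A$ [17]. This has two consequences. First,
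$$I(\mathbf X;\boldsymbol\omega)\le\sum_iI(\omega_i;\mathbf X,\boldsymbol\omega_{-i})=o(\ell).\tag{9}$$
Second, put $f_i(p)=\mathbb E\,h(p*\sigma_i)$ and $p_i=\Pr(X_i=1\mid X_{<i},\boldsymbol\omega_{-i})$. Evaluating under the product law gives
$$\sum_{i\in\mathcal J}H(e_i+X_i\mid X_{<i},\boldsymbol\omega_{-i},\sigma_i)=\sum_{i\in\mathcal J}\mathbb Ef_i(p_i)+o(\ell).\tag{10}$$

*Step 2: the bits of $\mathbf X$ are polarized.* Let $q_i=\Pr(X_i=1\mid X_{<i},\boldsymbol\omega,\Lambda)$ and $b_i=(1-2q_i)^2$. Define $q_i',b_i'$ in the same way from $\mathbf X'$. By exchangeability, $\mathbf X+\mathbf X'$ has the law of $\mathbf X$. Thus (8), (9), the chain rule and (3) give
$$o(\ell)\ge H(\mathbf X+\mathbf X'\mid\boldsymbol\omega,\Lambda)-H(\mathbf X\mid\boldsymbol\omega,\Lambda)\ge\sum_{i\in\mathcal J}\mathbb E\big[h(q_i*q_i')-h(q_i)\big]\ge\tfrac12\sum_{i\in\mathcal J}\mathbb E\,b_i(1-b_i').$$
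Since $b_i,b_i'$ are conditionally i.i.d., $\mathbb E\,b_ib_i'\le\mathbb E\,b_i^2$. Hence $\sum_i\mathbb E\,b_i(1-b_i)=o(\ell)$.

The continuous function $f_i(q)-h_i-(1-h_i)h(q)$ vanishes at $q=0,\frac12,1$. Using $1-h_i\ge\alpha$ and (8), we obtain
$$\sum_{i\in\mathcal J}\mathbb Ef_i(q_i)\ge\sum_{i\in\mathcal J}\big(h_i+\alpha\,\mathbb Eh(q_i)\big)-o(\ell)\ge\sum_{i\in\mathcal J}h_i+\alpha u-o(\ell).\tag{11}$$

*Step 3: conclusion.* We have $\pi\mathbf e'=\pi\mathbf e+\mathbf X$. Its $i$-th coordinate is $e_i+X_i$ plus a function of $\mathbf e_{\mathcal I}$, and its earlier coordinates are functions of $(X_{<i},\boldsymbol\omega_{-i})$. So $H(\pi\mathbf e\mid\boldsymbol\sigma)=H(\pi\mathbf e'\mid\boldsymbol\sigma)$ is at least the left side of (10).

Since $f_i$ is concave and $p_i$ is a conditional expectation of $q_i$, we have $\mathbb Ef_i(p_i)\ge\mathbb Ef_i(q_i)$. Now (11) yields
$$H(\mathbf e\mid\mathbf e\bmod\mathcal K,\boldsymbol\sigma)=\varepsilon_1+\sum_{i=1}^\ell h_i-H(\pi\mathbf e\mid\boldsymbol\sigma)\le\sum_{i\in\mathcal I}h_i-\alpha u+o(\ell).\qquad∎$$

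**Proposition 5.** *There are integers $j_0=\vartheta m+O(\sqrt m)$ such that $D(\mathbf N_{j_0}\mid\mathbf N_{<j_0})=o(n_{j_0})$ as $m\to\infty$.*

*Proof.* *Step 1: reduction to two layers.* For a vector $\mathbf v$ on layer $j-1$, define $\delta\mathbf v$ on layer $j$ by $(\delta\mathbf v)_S=\sum_{x\in S}v_{S\setminus\{x\}}$. Let $\mathbf P$, on layer $j-1$, consist of independent copies of $E$ with $E+F$ appended to the side information. Let $\mathbf Q$, on layer $j$, consist of further independent copies of $E+F$. Put
$$\mathbf Y_j=\delta\mathbf P+\mathbf Q,\qquad d_{m,j}=D(\mathbf Y_j),\qquad a_{m,j}=H(\mathbf P\mid\mathbf Y_j)=d_{m,j}+\beta n_{j-1}-\alpha n_j .$$
Layers outside $0,\dots,m$ are empty. Conditioning additionally on $\mathbf E_{\le j-2}$ shows that $D(\mathbf N_j\mid\mathbf N_{<j})\le d_{m,j}$.

For a sequence $x_j$, write $\langle x\rangle_m=\sum_{j=0}^m\vartheta^j(1-\vartheta)^{m-j}x_j$. Then $\langle n_j\rangle_m=1$. By (6), every nonnegative sequence with $x_{-1}=0$ satisfies
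$$\beta\langle x_{j-1}\rangle_m\le\alpha\langle x_j\rangle_m .\tag{12}$$
In particular $\langle n_{j-1}+n_j\rangle_m\le2$. Direct calculation also gives $\langle d\rangle_m=\langle a\rangle_m+\alpha\vartheta^m$.

The quantity $\langle d\rangle_m$ is the mean of $d_{m,j}/n_j$ for $j\sim\mathrm{Bin}(m,\vartheta)$. By Chebyshev's inequality, it therefore suffices to show that $\langle a\rangle_m\to0$.

*Step 2: the recursion in $m$.* Let $\boldsymbol\Delta_{j-1}$ be the noise $\mathbf P$ with $\mathbf Y_j$ appended to its side information. Taking $\boldsymbol\Delta_j$ independent of $\mathbf Y_j$, put
$$g_{m,j}=H(\mathbf Y_j+\boldsymbol\Delta_j)-H(\mathbf Y_j)\ge0 .$$
Consider $\mathbf Y_{j+1}$ on the ground set $[m+1]$. Its coordinates that avoid $m+1$ form a copy of $\mathbf Y_{j+1}$ on $[m]$. Given these, the other coordinates form a copy of $\mathbf Y_j+\boldsymbol\Delta_j$. Hence
$$d_{m+1,j+1}=d_{m,j+1}+d_{m,j}-g_{m,j},\qquad\text{so that}\qquad\langle d\rangle_{m+1}=\langle d\rangle_m-\vartheta\langle g\rangle_m .$$
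As $\langle d\rangle_m\ge0$, it follows that $\langle g\rangle_m\to0$. This argument is valid for any i.i.d. noises $\mathbf P$ and $\mathbf Q$, with the same $\vartheta$.

*Step 3: applying the lemmas.* Fix an integer $K\ge2$, and put $\gamma=K^{-2}$ and $\eta=1/K$. Level $0$ is the system above. Level $i+1$ is obtained from level $i$ by revealing each bit of $\mathbf P$ and $\mathbf Q$ independently with probability $\gamma$. Superscripts denote levels. Let $M$ be valid in Lemma 4 for all levels $i<K$, and fix an integer $s\ge24MK$.

Let $\mathcal U^i_j$ be the subspace that Lemma 3 assigns to $\boldsymbol\Delta^i_j$, and let $u^i_j$ be its dimension. Apply Lemma 4 to $\mathbf e=(\mathbf P,\mathbf Q)$ at level $i$, with
$$\mathcal K^-=\{(\mathbf v,\delta\mathbf v):\mathbf v\in\mathcal U^i_{j-1}\},\qquad\mathcal K=\{(\mathbf v,\delta\mathbf v)\},\qquad\mathcal K^+=\{(\mathbf v,\mathbf w):\delta\mathbf v+\mathbf w\in\mathcal U^{i+1}_j\}.$$
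All coordinates have entropy at most $1-\alpha$. We choose $\mathcal I$ among the coordinates of $\mathbf P$, whose entropies are at most $\beta$. Since $\mathbf e\bmod\mathcal K$ is equivalent to $\mathbf Y_j$, Lemma 3 gives
$$\varepsilon_1\le24n_{j-1}/s,\qquad\varepsilon_2\le2^sg^{i+1}_{m,j}+24n_j/s .$$
Thus (7) becomes
$$a^i_{m,j}+\alpha u^{i+1}_j\le\beta u^i_{j-1}+\frac2K(n_{j-1}+n_j)+M2^sg^{i+1}_{m,j}.$$
By (12) and Step 2, for large $m$,
$$\langle a^i\rangle_m+\alpha\langle u^{i+1}\rangle_m\le\alpha\langle u^i\rangle_m+5/K .$$
Sum over $0\le i<K$. The terms in $u$ telescope and $\langle u^0\rangle_m\le1$, so some $i<K$ has $\langle a^i\rangle_m\le6/K$.

Level $i$ reveals each bit with probability at most $1/K$. Hence $a^0_{m,j}\le a^i_{m,j}+(n_{j-1}+n_j)/K$, and $\langle a^0\rangle_m\le8/K$ for large $m$. Since $K$ was arbitrary, the proof is complete. ∎

### C. Decay above the Threshold

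The middle layers are exponentially larger than layer $j_0$, so a relative deficiency of $o(1)$ does not yet determine the exponent. We now strengthen it.

Reveal every $E_S$ and $F_S$ independently with probability $\lambda$, and write $D^\lambda$ for the resulting deficiencies. On the ground set $[j+w]$, take any $S$ with $|S|=j$ and define
$$\phi_\lambda(j,w)=\chi\big(N_S+F_S\;\big|\;N_T:\ |T|\le j,\ T\ne S\big),\qquad\Phi_\lambda(j,w)=D^\lambda(\mathbf N_{\le j}).$$
By permutation symmetry, $\phi_\lambda$ does not depend on $S$. Put $c=\frac12\min\{1-\chi(E),1-\chi(F)\}$, which is positive by (5).

**Lemma 6.** *On the ground set $[j+w]$, the following hold.*

*(i) $\phi_\lambda(j,w)$ is nondecreasing in $\lambda$ and $w$, and nonincreasing in $j$.*

*(ii) $D^\lambda(\mathbf N_j\mid\mathbf N_{<j})\le\binom{j+w}{j}\phi_\lambda(j,w)$.*

*(iii) If $\mathcal P$ is a subset of layer $j$ and $0<\gamma\le1-\lambda$, then*
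$$c\gamma|\mathcal P|\,\phi_\lambda(j,w)\le D^{\lambda+\gamma}\big(\mathbf N_{\mathcal P}\mid N_T:\ |T|\le j,\ T\notin\mathcal P\big).$$

*Proof.* Increasing $\lambda$ or $w$ adds conditioning. To compare $j+1$ with $j$, fix $x\in S$ and reveal all $E_T,F_T$ with $x\notin T$. This can only increase the bias, and it leaves a copy of the system with parameters $(j,w)$. This proves (i). Part (ii) follows from the chain rule and (3).

For (iii), first raise the revealing probability from $\lambda$ to $\lambda+\gamma$ only for the $F_S$ with $S\in\mathcal P$. The coordinates outside $\mathcal P$ are unaffected, so the conditional deficiency has the same derivative as $D(\mathbf N_{\le j})$. By Lemma 1, this derivative is at least $c|\mathcal P|\phi_\lambda(j,w)$ throughout. Raising the remaining probabilities can only increase the deficiency further. ∎

**Lemma 7.** *For every integer $t\ge1$, and $\lambda\ge0$, $\gamma>0$ with $\lambda+2\gamma\le1$,*
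$$\phi_\lambda(j+3t,w)\le\frac{2\,\phi_{\lambda+2\gamma}(j,w)}{c\gamma\binom{j+w}{j}}\left[\Phi_{\lambda+2\gamma}(j+3t,w)+e^{-c\gamma t^2}\binom{j+w}{\le j}\right].$$

*Proof.* Add a set $J$ of $3t$ new elements to $[j+w]$, and keep only the indices of size at most $j+3t$. Let $\mathcal T$ be the set of such indices that contain $J$, so that $|\mathcal T|=\binom{j+w}{\le j}$.

Write $\mathbf N=\mathbf N'+\mathbf N''$, where $\mathbf N'$ collects the contributions of $E_T,F_T$ for $T\in\mathcal T$. The two summands are independent. The first is supported on $\mathcal T$, where it is a copy of the system with parameters $(j,w)$. For the second, define
$$\kappa(y)=D^y(\mathbf N''_{\mathcal T}\mid\mathbf N''_{\mathcal T^c}).$$

*Step 1: $\kappa$ is small.* Identify $J$ with three copies of $\mathbb Z_t$. The triples $(x,x',x+x')$ form $t^2$ edge-disjoint triangles. Attach to each triangle the noises $E_T,F_T$ for which $J\setminus T$ is one of its edges. Different triangles receive disjoint sets of noises.

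We claim that the vectors along which the noises of one triangle act span a space containing $\mathbb F_2^{\mathcal T}$. Fix $A\subseteq[j+w]$ with $|A|\le j$. Add the vectors of the three noises $E_{A\cup(J\setminus e)}$, where $e$ runs over the edges of the triangle. The coordinate of this sum at $T$ is
$$\mathbf 1_{A\subseteq T}\cdot\#\{e:\ J\setminus T\subseteq e\}\pmod 2 .$$
The count is $3$ if $J\setminus T$ is empty, $2$ if it is a vertex of the triangle, $1$ if it is an edge, and $0$ otherwise. The coordinates of the third kind can be cancelled by the unit vectors of the attached noises $F_T$. What remains is the vector $(\mathbf 1_{A\subseteq T})_{T\in\mathcal T}$. As $A$ varies, these vectors form a triangular basis of $\mathbb F_2^{\mathcal T}$, which proves the claim.

By the second part of Lemma 1, the quantities $\chi_a$ attached to each triangle sum to at least $\kappa(y)$. By the first part,
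$$\frac{d}{dy}D^y(\mathbf N'')\ge ct^2\kappa(y).$$
Put $\Phi=\Phi_{\lambda+2\gamma}(j+3t,w)$ and $\Psi(y)=D^y(\mathbf N'')-\Phi$. Since $\mathbf N''_{\mathcal T^c}=\mathbf N_{\mathcal T^c}$, its deficiency is at most $\Phi$ for $y\le\lambda+2\gamma$. In this range, therefore, $\Psi\le\kappa\le|\mathcal T|$ and $\Psi'\ge ct^2\Psi$. So $e^{-ct^2y}\Psi(y)$ is nondecreasing, and
$$\kappa(\lambda+\gamma)\le\Phi+\Psi(\lambda+\gamma)\le\Phi+e^{-c\gamma t^2}|\mathcal T|.\tag{13}$$

*Step 2: the biases multiply.* Let $\mathcal P$ be the highest layer of $\mathcal T$, which has $\binom{j+w}j$ elements. Fix an order $\prec$ that lists $\mathcal T^c$, then $\mathcal T\setminus\mathcal P$, then $\mathcal P$. At revealing probability $\lambda+\gamma$, for $S\in\mathcal P$, (3) gives
$$D(N_S\mid\mathbf N_{\prec S})\le\chi(N'_S\mid\mathbf N'_{\prec S})\,\chi(N''_S\mid\mathbf N''_{\prec S})\le2\,\phi_{\lambda+\gamma}(j,w)\,D(N''_S\mid\mathbf N''_{\prec S}).$$
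Summing over $\mathcal P$ and using Lemma 6(iii),
$$c\gamma|\mathcal P|\,\phi_\lambda(j+3t,w)\le2\,\phi_{\lambda+\gamma}(j,w)\,\kappa(\lambda+\gamma).$$
Together with (13) and Lemma 6(i), this proves the lemma. ∎

**Proposition 8.** *For every fixed $\theta'\in(\vartheta,1/2)$,*
$$D(\mathbf N_{\ge\theta'm}\mid\mathbf N_{<\theta'm})\le\exp\big(-\Omega(m^{6/5})\big).$$

*Proof.* Fix $\lambda_0>0$ so small that $E$ and $F$, revealed with probability $2\lambda_0$, still satisfy (5) and have threshold $\vartheta_0<\theta'$ in (6). Put $\psi_\lambda(j)=\phi_\lambda(j,m-j)$, which is nonincreasing in $j$ and nondecreasing in $\lambda$. Proposition 5 and Lemma 6(iii), applied to a whole layer, give $j_0\sim\vartheta_0m$ with $\psi_{\lambda_0}(j_0)\to0$.

Let $\nu=\theta'/(1-\theta')<1$, and suppose that $j_0\le i\le j\le\theta'm-3t$. On a ground set of size $m$ or $m+3t$, each step down from a layer of index at most $\theta'm$ multiplies the layer size by at most $\nu$. For large $m$ we also have $\binom{m+3t}{j+3t}\le(2/\vartheta_0)^{3t}\binom mj$.

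Apply Lemma 7 with $w=m-j$, and bound $\Phi$ layer by layer using Lemma 6(ii). By Lemma 6(i), the factor $\phi_{\lambda+2\gamma}$ of layer $j+3t-s$ is at most $\psi_{\lambda+2\gamma}(i)$ when $s\le j-i$. It is at most one otherwise. Since $\psi_\lambda(j+3t)\le\phi_\lambda(j+3t,m-j)$, we obtain
$$\psi_\lambda(j+3t)\le\frac{2\,\psi_{\lambda+2\gamma}(j)}{c\gamma(1-\nu)}\Big[(2/\vartheta_0)^{3t}\big(\psi_{\lambda+2\gamma}(i)+\nu^{j-i}\big)+e^{-c\gamma t^2}\Big].$$
Take $t=\lceil z^{3/4}\rceil$ and $\gamma=z^{-1/4}$, and put $B=1/\ln(1/\nu)$. There is a constant $z_0$, independent of $m$, such that for all $z\ge z_0$,
$$\psi_{\lambda+2\gamma}(i)\le e^{-z}\ \text{ and }\ j\ge i+Bz\quad\Longrightarrow\quad\psi_\lambda(j+3t)\le e^{-z/2}\,\psi_{\lambda+2\gamma}(j).\tag{14}$$
We use (14) in two phases.

In the first phase, start from $\psi_{\lambda_0}(j_0)\le e^{-z_0}$, which holds for large $m$. One application of (14) with $j=i+\lceil Bz\rceil$ replaces $z$ by $3z/2$. It increases $i$ by $\lceil Bz\rceil+3t$ and lowers the revealing probability by $2z^{-1/4}$. Repeat until $z\ge\zeta m$ for the first time, where $\zeta>0$ is a small constant.

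Both costs are bounded by geometric series. The revealing probability drops by $O(z_0^{-1/4})$ in total, which is at most $\lambda_0/2$ if $z_0$ is large. The index $i$ grows by $O(\zeta m)$ in total. For small $\zeta$, we thus have $i+Bz\le\frac12(\vartheta_0+\theta')m$ throughout.

In the second phase, keep $i$ and $z$ fixed. Apply (14) a further $\lceil m^{1/5}\rceil$ times, starting at $j=i+\lceil Bz\rceil$ and advancing by $3t$ each time. The hypothesis on $\psi(i)$ persists by monotonicity in $\lambda$. This phase increases $j$ by $O(m^{19/20})$ and lowers the revealing probability by $O(m^{-1/20})$, so all parameters remain in range.

We conclude that $\psi_0(j)\le\exp(-\zeta m^{6/5}/2)$ for every $j\ge\theta'm$. Summing Lemma 6(ii) over these layers costs a factor of at most $2^m$. ∎

## IV. Scaling of Typical Polar Secrecy Codes

### A. The Leakage Exponent

**Theorem 9.** *Fix $0<C<\rho<1$, $0<R_s\le1-\rho$ and $\epsilon>0$, and let $\theta$ be given by (1). With probability tending to one, the random polar secrecy code has the following properties, simultaneously for all BMS channels $W$ of capacity $C$.*

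*(i) MIS leakage:*
$$n^{h(\theta)-\epsilon}\le I(\mathbf U;\mathbf Z)\le n^{h(\theta)+\epsilon}.$$

*(ii) Security of the light rows: let $\mathbf U'$ be the message bits with $|S|\ge(\theta+\epsilon)m$, and let $\mathbf U''$ be the others. Then*
$$I(\mathbf U';\mathbf Z\mid\mathbf U'')\le\exp(-m^{7/6}).$$
*In particular, freezing $\mathbf U''$ gives a strongly secure code.*

*Proof.* Fix $\theta'>\theta$ with $\theta'<\min\{\theta+\epsilon,1/2\}$ and $h(\theta')<h(\theta)+\epsilon$. Let $\mathcal H=\{S:|S|\ge\theta'm\}$.

We first reduce to finitely many channels. Given $W$ and an integer $K\ge2$, round $\sigma$ down to a multiple of $1/K$. Then round the probability of each nonzero value down to a multiple of $1/K^2$, and move the excess mass to $\sigma=0$. The resulting channel $\widetilde W$ belongs to a finite family that depends only on $K$. The channel $W$ is degraded with respect to it, and
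$$C\le C(\widetilde W)\le C+h(1/K)+1/K .$$
Fix $K$ so large that all these channels satisfy $C(\widetilde W)<\rho$ and $\theta(C(\widetilde W),\rho)<\theta'$.

Let $E$ be the noise of $\widetilde W$. Let $F_S$ be uniform if $S\in\mathcal R$ and zero otherwise, with membership in $\mathcal R$ as its side information. Then (5) holds, and
$$\alpha=C(\widetilde W)(1-\rho),\qquad\beta=\rho\big(1-C(\widetilde W)\big).$$
Hence $\vartheta=\theta(C(\widetilde W),\rho)<\theta'$. Moreover,
$$\mathbb E\big[L_{\widetilde W}(\mathcal R)-L_{\widetilde W}(\mathcal R\cup\mathcal H)\big]=D(\mathbf N_{\ge\theta'm}\mid\mathbf N_{<\theta'm}).$$
By (4), the difference in brackets is a leakage, so it can only decrease when $\widetilde W$ is replaced by $W$. Apply Proposition 8, Markov's inequality and a union bound over the finite family. With probability tending to one, for all $W$,
$$L_W(\mathcal R)-L_W(\mathcal R\cup\mathcal H)\le\exp(-m^{7/6}).\tag{15}$$
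By (4), the left side is at least $I(\mathbf U';\mathbf Z\mid\mathbf U'')$. This proves (ii).

Next, $L_W(\mathcal R\cup\mathcal H)\le|\mathcal H^c|\le n^{h(\theta')}$. So (15) gives $L_W(\mathcal R)\le n^{h(\theta')}+1$, and the upper bound in (i) follows from (4).

For the lower bound, note that $\mathcal A\cup\mathcal R$ is a random set of density $\rho'=\rho+R_s$. If $\rho'=1$, then $L_W(\mathcal A\cup\mathcal R)=0$. Otherwise $\theta(C,\rho')<\theta$, and the upper bound just proved gives $L_W(\mathcal A\cup\mathcal R)\le n^{h(\theta)-\Omega(1)}$ for all $W$, with probability tending to one. Proposition 2 bounds $L_W(\mathcal R)$ from below with an exponent arbitrarily close to $h(\theta)$. Substituting into (4) completes the proof. ∎

**Remark 1.** The threshold in (ii) is sharp. For $0<\epsilon<\theta$, the layers below $(\theta-\epsilon)m$ contain at most $n^{h(\theta-\epsilon)}$ message bits. By (i), the other message bits still leak $n^{h(\theta)-o(1)}$ bits.

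**Remark 2.** Suppose that $\rho$ decreases to $C$ as $n$ grows, however slowly, with $R_s$ fixed. Monotonicity of $L_W$ and the bounds above show that the leakage is then $n^{1-o(1)}$. So a typical code cannot combine a vanishing gap $\rho-C$ with polynomially small normalized leakage, as the codes of [4] do.

### B. Operating at and above the Secrecy Capacity

**Theorem 10.** *Fix a BMS channel $W$ of capacity $C\in(0,1)$, a BMS channel $W^*$ of capacity $C^*$, and $\rho,R_s$ as in Definition 1. The random polar secrecy code has the following properties, with convergence in probability.*

*(i) Leakage rate:*
$$\frac{I(\mathbf U;\mathbf Z)}{n}\to\min\{R_s,\ (C-\rho)^+\}.$$

*(ii) Reliability: if $\rho+R_s<C^*$, then Bob's message bit error rate under bitwise MAP decoding tends to zero.*

*Proof.* Let $\mathcal S$ be a random set of density $p$. We claim that
$$L_W(\mathcal S)/n\to(C-p)^+ .\tag{16}$$
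For $p=1$ this is trivial, and for $C<p<1$ it follows from Theorem 9 with $\mathcal B=\emptyset$. For $p\le C$, recall that adding an index lowers $L_W$ by at most one. Starting from $\emptyset$ gives $L_W(\mathcal S)\ge nC-|\mathcal S|$. Enlarging $\mathcal S$ to a random set of density $C+\eta$ gives $L_W(\mathcal S)\le(C+\eta-p)n+o(n)$ for every small $\eta>0$. This proves (16), and (i) follows from (4).

For (ii), we may assume that $C^*<1$. Let $\mathbf V$ be uniform on all coordinates, and let $\mathbf Z^*$ be Bob's output. By (4),
$$f(p):=\mathbb E\,H(\mathbf V\mid\mathbf Z^*,\mathbf V_{\mathcal S^c})=(p-C^*)n+\mathbb E\,L_{W^*}(\mathcal S).$$
So $f(C^*)=o(n)$ by (16). Differentiating one index at a time gives
$$f'(p)=\sum_S\mathbb E\,H\big(V_S\mid\mathbf Z^*,\mathbf V_{\mathcal S^c\setminus\{S\}}\big),$$
which is nondecreasing in $p$. Hence $f'(\rho+R_s)\le f(C^*)/(C^*-\rho-R_s)=o(n)$.

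The MAP error probability of a bit is at most its conditional entropy, and it does not depend on the frozen values. The expected number of wrong message bits is therefore at most $f'(\rho+R_s)=o(n)$. Since $|\mathcal A|/n\to R_s$, Markov's inequality gives (ii). ∎

For a degraded wiretap channel, take $\rho=C$ and any $R_s<C_s$. A typical code is then weakly secure and has vanishing bit error rate, which is the reliability criterion of [1]. For $C_s<R_s<C^*$, taking $\rho$ just below $C^*-R_s$ brings the leakage rate arbitrarily close to $R_s-C_s$. This is the boundary of Wyner's rate-equivocation region.

**Remark 3.** Bit error cannot be replaced by block error when $W^*$ is noisy. The sum of two rows in layer $m-1$ has weight two, so a typical code has codewords at distance two that carry different messages. We also do not claim an efficient decoder for general $W^*$. If $W^*$ is noiseless, Bob decodes exactly in time $O(n\log n)$ by applying $G^{\otimes m}$.

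## V. Numerical Results

The table lists the exponent $h(\theta(C,\rho))$ of Theorem 9. The entries are evaluations of (1). They are asymptotic, and the proof does not give useful bounds at short block lengths.

| | $\rho=0.3$ | $\rho=0.5$ | $\rho=0.7$ | $\rho=0.9$ |
|---|---|---|---|---|
| $C=0.1$ | 0.734 | 0.469 | 0.267 | 0.095 |
| $C=0.3$ | – | 0.881 | 0.623 | 0.267 |
| $C=0.5$ | – | – | 0.881 | 0.469 |

For example, let $C=0.1$, and let a fair coin decide whether each row carries a message bit or a random bit. The bit-channel bounds of [4] place the leakage between $0$ and about $0.05n$. Theorem 9 shows that it is about $n^{0.469}$, for every BMS channel of this capacity.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

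[3] H. Mahdavifar and A. Vardy, "Achieving the secrecy capacity of wiretap channels using polar codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] H. Mahdavifar and F. Abbasi, "Finite-length analysis of polar secrecy codes for wiretap channels," arXiv:2407.01401, 2024.

[5] L. Luzzi and V. Bioglio, "Finite-blocklength performance of polar wiretap codes under a total variation secrecy constraint," arXiv:2603.28109, 2026.

[6] M. Shakiba-Herfeh, L. Luzzi, and A. Chorti, "Finite blocklength secrecy analysis of polar and Reed–Muller codes in BEC semi-deterministic wiretap channels," *Proc. IEEE ITW*, 2021.

[7] M. Pathegama and A. Barg, "Smoothing of binary codes, uniform distributions, and applications," arXiv:2308.11009, 2023.

[8] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

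[9] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[10] E. Abbe and C. Sandon, "A proof that Reed–Muller codes achieve Shannon capacity on symmetric channels," arXiv:2304.02509, 2023.

[11] H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, "Optimal finite-length scaling for Reed–Muller codes on the BEC," arXiv:2612.22719, 2026.

[12] E. Abbe and M. Ye, "Reed–Muller codes polarize," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[13] E. Abbe, C. Sandon, V. Shashkov, and M. Viazovska, "Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity," arXiv:2411.13493, 2024.

[14] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; arXiv:2311.05762.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

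[16] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[17] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.
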